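# How Much Does Least Squares Boosting of Regression Trees Overfit?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Jiang (2001) showed that boosting can be harmful when it is run forever. In regression with *fixed* design points and noise variance $\sigma^2$, his Proposition 2 says that the prediction error of least squares boosting tends to $2\sigma^2$. This holds for CART trees and for every other base system with a positive angular span. He left open the case of random continuous predictors in several dimensions, where a perfect fit to the sample does not determine the predictions. For AdaBoost he conjectured that the limit can then be not much better than the nearest neighbor rule.

In this paper we answer the regression form of this question for trees with any fixed number $J\ge5$ of leaves, in any fixed dimension $d\ge2$. We assume Gaussian noise, a positive Hölder design density, and a mean function that sums of such trees can approximate. Each step fits an exactly optimal tree, without shrinkage. We prove that the prediction at a new point then has, when boosting is run forever, *the same limiting law as the nearest neighbor prediction*. Its prediction error is asymptotically at least $2\sigma^2$, and approaches $2\sigma^2$ if the prediction is clipped at a high level. We also find the limiting law at intermediate times, and the angular span of the trees with its exact constant.

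Earlier work establishes consistency for stopped or otherwise restricted boosting [see, e.g., Zhang and Yu (2005); Bartlett and Traskin (2007); Biau and Cadre (2017)]. Wyner et al. (2017) argue, from experiments in classification, that interpolation by large trees can be harmless. Precise risk calculations are available for linear smoothers [Bühlmann and Yu (2003)] and for high dimensional Gaussian features [Liang and Sur (2022); Su, Li and Liu (2026); Tiomoko (2026)]. Su, Li and Liu list the extension to data-dependent trees as an open problem.

Our proof treats the boosted fit as a compressed description of the noise. It borrows two ideas from information theory. Greedy fitting with a Gaussian dictionary compresses at the optimal rate [Venkataramanan, Sarkar and Tatikonda (2014)], and optimality forces the empirical distribution of a code [Weissman and Ordentlich (2005)]. Most of the work is to show that boosted trees compress optimally, although the leaves of a tree share their cuts.

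## 2 Framework for Boosting Regression Trees

The data $S=(X_i,Y_i)_1^n$ are independent copies of $(X,Y)$. Here $Y=\mu(X)+\epsilon$, and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. The law $P$ of $X$ has a strictly positive, Hölder continuous density on $[0,1]^d$, $d\ge2$.

A *box* is a product of half-open intervals. A *tree* is formed by repeatedly cutting a box, called a *cell*, by a hyperplane normal to an axis. The final cells are its *leaves*. The base system $H_J$ consists of the real functions that are constant on the leaves of some tree with at most $J$ leaves. We fix $J\ge5$ and assume that $\mu$ lies in the $L_2(P)$-closure of the span of $H_J$. If $J>d$, this holds for every $\mu\in L_2(P)$.

Let $P_n$ be the empirical law of the predictors, and put $\langle a,b\rangle=n^{-1}\sum a_ib_i$ and $\|a\|^2=\langle a,a\rangle$. The algorithm *LSBoost.Reg*, or matching pursuit [Mallat and Zhang (1993)], starts from $\hat F_0=0$ and sets
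$$r_t=Y-\hat F_t,\qquad g_{t+1}\in\arg\min_{g\in H_J}\|r_t-g\|,\qquad \hat F_{t+1}=\hat F_t+g_{t+1}.$$
A leaf without observations receives the value zero. All other ties, including the position of a cut between observations, may be broken in any measurable way.

For a box $B$, let $|B|$ be its volume and $N(B)=nP_n(B)$. Its *gain* for $r\in\Re^n$ is
$$G_r(B)=\Big(\sum_{X_i\in B}r_i\Big)^2\Big/N(B),$$
with $0/0=0$. Jiang's *angular span* is then
$$\mathrm{asp}=\inf_{\|r\|=1}\ \sup_{f\in H_J,\ \|f\|>0}\langle r,f/\|f\|\rangle^2=\frac1n\inf_{\|r\|=1}\ \max_{\rm trees}\ \sum_{{\rm leaves}\ B}G_r(B).$$
Two cuts isolate any observation, so $\mathrm{asp}\ge1/n$ almost surely. Each step is a projection, which gives
$$\|r_{t-1}\|^2-\|r_t\|^2=\|g_t\|^2\ge\mathrm{asp}\,\|r_{t-1}\|^2. \tag{1}$$
Hence $\|g_t\|\le2(\|r_{t-1}\|-\|r_t\|)/\sqrt{\mathrm{asp}}$, and
$$\sum_{u>t}\|g_u\|\le2\|r_t\|/\sqrt{\mathrm{asp}}. \tag{2}$$
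Since $\sup|g_u|\le\sqrt n\|g_u\|$, the fits converge uniformly to a function $\hat F_\infty$.

Throughout we write
$$L=\log n,\quad \ell=\log\log n,\quad M=e^{\sqrt\ell},\quad K=\lceil4d\sqrt\ell\rceil,\quad\gamma=\ell^{-1/4}.$$
A box is *tiny* if $|B|\le1/(Mn)$. Positive constants $c,C$ may change from line to line, and $n$ is large. 'With high probability' means with probability tending to one.

## 3 Boosting Forever with Random Predictors

The size of the trees enters the results through one integer. Write $J-1=2d\alpha+\rho$, with integers $\alpha\ge0$ and $0\le\rho<2d$, and put
$$\kappa=\begin{cases}\max\{1,\ \max_{2\le q\le d}(q-1)(J-1-2q)\},&5\le J\le4d,\\ (d-1)(J+1-2d-\alpha)-\min(\rho,d-1),&J>4d.\end{cases}$$
[For $d=2$ and $J=5,\dots,13$, the values are $1,1,2,3,4,4,5,6,7$.] Define
$$T=\frac{n}{2\kappa\log\log n},\qquad D_t=\sigma^2e^{-t/T},\qquad D_\infty=0.$$
The following results hold under the assumptions of Section 2. In them, $t_0=t_0(n)$ is any sequence of integers tending to infinity.

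**Proposition 1** *(Angular Span of Regression Trees). $T\cdot\mathrm{asp}\to1$ in probability.*

**Proposition 2** *(Law of the Boosted Prediction). Let $X$ be a new predictor and $\xi$ an independent standard normal variable. For every bounded continuous $\varphi$,*
$$\sup_{t_0\le t\le\infty}\Big|E\big[\varphi\big(X,\hat F_t(X)-\mu(X)\big)\,\big|\,S\big]-E\varphi\big(X,\sqrt{\sigma^2-D_t}\,\xi\big)\Big|\to0$$
*in probability. Also $\sup_{t_0\le t\le\infty}\big|\|r_t\|^2-D_t\big|\to0$ in probability.*

Let $L_t=E[\{Y-\hat F_t(X)\}^2\mid S]$ be the prediction error. Let $L_t^A$ be the same error after $\hat F_t$ is clipped to $[-A,A]$.

**Proposition 3** *(Prediction Error with Random Predictors). Let $\eta>0$, and let $A$ be any sufficiently large constant. With high probability, for all $t_0\le t\le\infty$,*
$$L_t\ge\sigma^2(2-e^{-t/T})-\eta\qquad\text{and}\qquad\big|L_t^A-\sigma^2(2-e^{-t/T})\big|\le\eta .$$

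At $t=\infty$, the limiting law in Proposition 2 is that of the true mean plus one independent noise term. This is also the limit for the nearest neighbor rule [Cover (1968)]. Along times $t_n\to\infty$, the prediction converges to $\mu(X)$ in probability if and only if $t_n=o(n/\log\log n)$.

**Remark 1** For the unclipped error we prove only the lower bound, since very large predictions on a set of vanishing probability are not excluded. The convergence is governed by $\log\log n$, and we make no claim about its accuracy at practical sample sizes.

Section 4 shows that each tree removes a fraction of at least about $2\kappa\ell/n$ of the residual sum of squares. Section 5 shows that each tree adds at most about $\kappa\ell$ to the logarithm of the number of essentially different fits. Section 6 derives the propositions from the agreement of these constants.

## 4 A Lower Bound for the Angular Span

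We first consider single boxes, reading coordinates modulo one. Choose the integer $h$ so that $v=2^{-h}$ satisfies $\ell^8\le nv<2\ell^8$. A *$q$-box* is unrestricted in the coordinates after the $q$th. In the first $q$ coordinates its lower corner lies in the lattice $2^{-h}\mathbb Z^q$, and its sides are $2^{-h_1},\dots,2^{-h_q}$, with integers $h_j$ summing to $h$. We call $(h_1,\dots,h_q)$ its *shape*.

Fix a set of at least $cL^{q-1}$ shapes, all with $\min_jh_j\ge cL$. Choose one of them uniformly. Shift the dyadic tiling of that shape by a uniform lattice vector, and choose a tile $B$ with probability $P(B)$. Write $\pi$ for probability and expectation in this experiment.

The next proof reveals one coordinate digit by digit, which gives a probability bound strong enough for all residual vectors at once. Wei (2026) used this device for the discrepancy of rectangles.

**Lemma 1** *(Majorants of the Gain). Let $2\le q\le d$ and $c_0>0$. Let $\mathcal G$ be a nonrandom family of at most $e^n$ nonnegative functions on $q$-boxes. With high probability, for all $g\in\mathcal G$ and all $r$ with $\|r\|=1$ and $\max r_i^2\le2\kappa\ell$,*
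$$\pi(G_r>g)\le n^{-c_0}\quad\text{implies}\quad\pi(g)\ge(1-10\gamma)\,2(q-1)\ell .$$

We use two known facts.

a. [Feller (1943).] Let $U$ be a sum of independent centered variables bounded by $b$, with variance $V$. If $u\ge1$ and $bu^3/\sqrt V\to0$, then $\Pr(U\ge u\sqrt V)\sim1-\Phi(u)$.

b. [Suen's inequality; Janson (1998), Theorem 3.] Let a graph on finitely many events be such that disjoint subfamilies with no edge between them are independent. Let $\nu$ be the sum of the probabilities, and $\Delta$ the sum of the joint probabilities over edges. Let $\delta$ be the largest sum of probabilities over the neighbors of one event. Then the probability that no event occurs is at most $\exp\{-\min(\nu^2/8\Delta,\ \nu/6\delta,\ \nu/2)\}$.

*Proof of Lemma 1.* Put $\lambda=2(q-1)\ell$ and $w=\lceil\log_2\ell\rceil$.

*Step 1: Revealing digits.* For a given shift, let $\mathcal F_j$ record coordinates $2,\dots,d$ of all predictors, and the first $j$ binary digits of their shifted first coordinates. *Round $j$* consists of the tiles with $h_1=j$. The *parent* of a tile is obtained by replacing its first side by the dyadic interval that contains it and is $2^w$ times longer.

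Given $\mathcal F_{j-w}$, the next $w$ digits are independent across observations. They take each value with probability between $c/\ell$ and $C/\ell$. For $B$ in round $j$ put
$$p_i=\Pr(X_i\in B\mid\mathcal F_{j-w}),\qquad m(B)=\sum_ip_i,\qquad k(B)=nP(B)\asymp\ell^8 .$$

Two tiles of one round are *dissimilar* if their parents have a tiny intersection. Otherwise their shapes differ by $O(\sqrt\ell)$, and a given tile is similar to at most $M^3$ others. Call $B$ *spoiled* if $m(B)>(1+\gamma)k(B)$, or if its parent shares more than $K$ observations with the parent of a dissimilar tile.

The first event has probability at most $e^{-c\gamma^2\ell^8}$. The intersections of one parent with all others in its round have total volume at most $CL^d\ell^9/n$. So the second event has probability at most $C(C/M)^KL^d\ell^9\le L^{-2}$. By the Cauchy–Schwarz and Markov inequalities, with high probability
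$$2\kappa\ell\,\pi(1_{\rm spoiled}\,m/k)\le\gamma. \tag{3}$$

*Step 2: A counterexample has many eligible tiles.* Suppose that (3) holds and that $(r,g)$ violates the lemma. Round $r$ toward zero to multiples of $\ell^{-6}$, obtaining $\tilde r$. Put $V(B)=\sum p_i\tilde r_i^2$. Summing over each tiling gives $\pi(V/k)=\|\tilde r\|^2\ge1-\gamma$.

Call $B$ *eligible* if it is unspoiled and
$$(1-5\gamma)\lambda V(B)/k(B)\ge g(B)+1 .$$
Spoiled tiles contribute at most $\gamma$ to $\pi(V/k)$, and the other ineligible tiles contribute at most $1-4\gamma$. Since $V/k\le4\kappa\ell$ on eligible tiles, these have $\pi$-probability at least $c\gamma/\ell$.

By Markov's inequality, we can choose a shift under which eligibility has probability at least $c\gamma/\ell$ and $\{G_r>g\}$ has probability at most $n^{-c_0/2}$. Let $\mathcal E$ be the set of tiles of this shift with $G_r>g$. It has at most $n^{1-c_0/3}$ members. For some residue of $j$ modulo $w$, the corresponding rounds contain at least $nL^{q-1}\ell^{-10}$ eligible tiles outside $\mathcal E$.

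Say that an eligible tile *succeeds* if
$$N(B)\le(1+2\gamma)k(B)\quad\text{and}\quad\Big(\sum_{X_i\in B}\tilde r_i\Big)^2\ge(1-2\gamma)\lambda V(B).$$
Success gives $G_{\tilde r}\ge(1+\gamma)(g+1)$ and $|\sqrt{G_r}-\sqrt{G_{\tilde r}}|\le C\ell^{-2}$. Hence it gives $G_r>g$, and no tile outside $\mathcal E$ succeeds.

There are at most $e^{Cn\log\ell}$ choices of $\tilde r$, $g$, the shift, the residue and $\mathcal E$. It suffices to show, for each fixed choice, that so many eligible tiles all fail with probability at most $e^{-n\ell}$.

*Step 3: One tile.* Eligibility in round $j$ is $\mathcal F_{j-w}$-measurable, and success is $\mathcal F_j$-measurable. Condition on $\mathcal F_{j-w}$. For an eligible tile, the sum of the $\tilde r_i$ has variance at least $(1-C/\ell)V\ge c\ell^7$, and its summands are $O(\sqrt\ell)$.

Apply fact (a) with $u^2=(1-\gamma)\lambda$, in the direction of the conditional mean. The condition on $N(B)$ fails with probability at most $e^{-c\gamma^2\ell^8}$. So success has probability at least
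$$\varpi=\ell^{-1}e^{-u^2/2}=\ell^{-1}L^{-(q-1)}e^{(q-1)\ell^{3/4}}.$$

*Step 4: Many tiles.* Thin the successes of a round by independent coins, so that each has probability exactly $\varpi$. Join two tiles when their parents share an observation. The parent of an eligible tile contains at most $C\ell^9$ observations, so degrees are at most $C\ell^{10}L^{q-2}$. Thus $\delta\le1$ in fact (b).

Dissimilar neighbors depend on at most $K$ common observations. Conditioning on the digits of these observations bounds their joint probability by $(C\ell)^K\varpi^2$. Therefore $\Delta\le\nu\{M^3+(C\ell)^K\}$.

Let $E_j$ count the eligible tiles of round $j$ outside $\mathcal E$. By fact (b), they all fail with conditional probability at most $\exp(-E_j\varpi/\Theta)$, where $\Theta=e^{C\sqrt\ell\log\ell}$. Along the chosen residue class,
$$1\{\text{no success so far}\}\exp\Big(\varpi\sum E_j/\Theta\Big)$$
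is consequently a supermartingale. The required probability is at most $\exp(-ne^{\ell^{3/4}}\ell^{-11}/\Theta)\le e^{-n\ell}$. ∎

We now place many boxes of large gain in a single tree.

**Lemma 2** *(Gain of the Best Tree). With high probability, $\mathrm{asp}\ge(1-11\gamma)/T$.*

*Proof.* Let $\|r\|=1$. If some $r_i^2>2\kappa\ell$, isolate that observation. We may therefore assume the bound required in Lemma 1. With high probability every $q$-box contains at most $L$ observations, and so has gain at most $L^2$.

*Step 1: The tree.* A *frame* with parameters $(q,m)$ consists of a prism and $m$ *floors*. The prism is bounded by two *walls* in each of the coordinates $1,\dots,q-1$. The floors cut it in coordinate $q$, leaving $m-1$ *rooms* between them. This takes $2(q-1)+m$ cuts.

Each further cut can separate a *sliver* of volume $v$. There are $1+(2q-1)(m-1)$ *short* slivers: one on each floor, and one along each wall of each room. Give these the value $q-1$. There are also $2(q-1)$ *long* slivers, one along each wall of the whole prism. Give these the value $q-2$. The following choices use $J-1$ cuts and have total value $\kappa$.

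- If $J=5$, take $(q,m)=(2,1)$ and its short sliver.
- If $6\le J\le4d$, take $m=2$, a maximizing $q$ in the definition of $\kappa$, and $J-1-2q$ short slivers. There are enough of them, since $J-1>4q$ would make $q+1$ a better choice.
- If $J>4d$ and $\rho<d-1$, take $(q,m)=(d,\alpha)$, all short slivers, and $\rho$ long ones.
- If $J>4d$ and $\rho\ge d-1$, take $(q,m)=(d,\alpha+1)$ and $J-2d-\alpha$ short slivers.

*Step 2: A random frame.* Put $\beta=1/\{8(d+J)\}$. Give each side of the prism length $2^{-b}$, with $b$ a uniform integer in $[\beta h,2\beta h]$. Give room $i$ height $2^{-b}$, with $b$ a uniform integer in $[(2m-2i-1)\beta h,(2m-2i)\beta h]$. Place the lower corner $Z$ of the frame at the first $q$ coordinates of a point drawn from $P$, rounded to the lattice. All these choices are independent.

A sliver has thickness at most $2^{-3h/4}$, and its other sides are at least $2^{-h/4}$. A sliver of value $e$ is an $(e+1)$-box whose shape is uniform on a set of order $L^e$ shapes. Its corner lies within $n^{-c}$ of $Z$ in the restricted coordinates. By Hölder continuity, its law is within $n^{-c}$ in total variation of the corresponding law $\pi$.

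Let $\delta=2^{-\lfloor\beta h/(4d)\rfloor}$. For $s=1,2$, let $G^{(s)}(B)$ be the least gain obtainable by moving each restricted endpoint of $B$ by at most $s\delta$ times the corresponding side. Then $G^{(2)}(B)=G_r(B)$ unless an observation lies in a boundary layer of volume at most $C\delta v$. By Markov's inequality, with high probability
$$\pi(G^{(2)}\ne G_r)\le n^{-c}\quad\text{for all }r. \tag{4}$$

*Step 3: One wall or floor.* Let $B_1,\dots,B_k$ be the chosen slivers along it, with thicknesses $\tau_1>\dots>\tau_k$. By construction $\tau_{i+1}\le2^{-\beta h}\tau_i$. Write $Z=(y,z)$, where $y$ is the coordinate normal to this wall or floor. Given the side lengths of the frame, write $B_i=B_i(y,z)$.

Let $I_i(y)$ be the dyadic interval containing $y$ of length $2^{\lfloor\beta h/2\rfloor}\tau_i$. Let $R_i(z)$ be the dyadic box containing $z$ whose sides are $\delta$ times the corresponding sides of $B_i$. Then
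$$I_{i+1}\subset I_i,\qquad|I_{i+1}|\le\delta\tau_i,\qquad R_i\subset R_{i+1}.$$
Taking extrema over lattice points, define $W_{k+1}=0$ and
$$W_i=\min_{z'\in R_i(z)}\ \max_{y'\in I_i(y)}\ \sum_{j\ge i}G^{(1)}\{B_j(y',z')\}.$$
We claim that
$$W_i\ge G^{(2)}\{B_i(y,z)\}+W_{i+1}. \tag{5}$$
Given $z'\in R_i$, choose $y'\in I_{i+1}$ so that the terms with $j>i$ sum to at least $W_{i+1}$. If $i=k$, take $y'=y$. The box $B_i(y',z')$ is a translate of $B_i(y,z)$ by at most $\delta$ times each side. This proves (5).

The variable $W_i$ depends only on the side lengths of the frame, on $I_i$ and on $R_i$. It is thus given by a table with at most
$$CL^Cv^{-1}2^{-\beta h/2}\delta^{-d}\le n^{1-c}$$
entries, each in $[0,JL^2]$. Taking expectations over the random frame only, put
$$g(B)=E\big[\lceil W_i\rceil-\lfloor W_{i+1}\rfloor\ \big|\ B_i=B\big].$$
Two integer tables determine $g$, so it belongs to a nonrandom family of at most $e^n$ functions. By (4) and (5), Lemma 1 applies. If $B_i$ has value $e_i$, we obtain
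$$EW_i-EW_{i+1}\ge(1-10\gamma)2e_i\ell-3 .$$

*Step 4: Assembly.* Sum over $i$, and then over all walls and floors. Frames that come within $2^{-h/4}$ of the boundary of the cube, in a restricted coordinate, have probability at most $n^{-c}$. Hence some other frame has $\sum W_1\ge(1-11\gamma)2\kappa\ell$.

Move each wall and floor of this frame to the position given by its maximizing $y'$ at $z'=z$. Each moves by at most $2^{-h/2}$. Now cut, in order, the prism, the long slivers, the floors, and the short slivers.

Compare each resulting sliver with the intended box $B_i(y',z)$. Its endpoints along its wall or floor differ by $O(2^{-h/2})$. In the normal direction, only a short sliver can be affected, and by at most the thickness of a long one. Both changes are allowed in $G^{(1)}$. The tree therefore has total gain at least $(1-11\gamma)2\kappa\ell$. ∎

## 5 Counting the Boosted Fits

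We first show that no tree improves on the frames above. Let $aB$ be the concentric dilate of a box $B$ by a factor $a$, and put $\Lambda=6^{J+1}$. The *order* $\mathrm{ord}(B)$ is the number of coordinates in which the closure of the side of $\Lambda B$ lies inside $(0,1)$.

**Lemma 3** *(Separated Leaves). Let $B_1,\dots,B_b$ be leaves of a tree with at most $J$ leaves. If $B_i\not\subset\Lambda B_j$ for all $i\ne j$, then $\sum_i\{\mathrm{ord}(B_i)-1\}_+\le\kappa$.*

*Proof.* We may assume that all these leaves have order at least two. Call them *marked*. A *slab* of a cell is a box inside it that has a whole face in common with it. In particular, a leaf is a slab of itself.

*Deleting a marked leaf.* Remove the cut that created a marked leaf $B$. Extend across $B$ all cells and marked slabs of the sibling subtree that touch this cut. Keep $B$ marked, as a slab of its parent cell. No other mark is lost, since none lies inside $B$.

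A marked box that gets extended is thicker than $B$ in the direction of extension, for otherwise it would lie in $3B$. So each marked box stays inside three times its previous version. By induction, it contains its original and lies in $3^J$ times its original. Consequently no marked box ever lies in $2^{J+1}$ times another. Also, its $2^{J+1}$-fold dilate avoids the boundary of the cube in the coordinates counted by its original order. We may thus delete any of the marked leaves, saving one cut each.

*A first bound.* Let $q$ be the largest order. A leaf of order $q$ needs $2q$ cuts. If only one leaf has order $q$, deleting the others gives $b-1\le J-1-2q$. The sum is then at most
$$q-1+(q-2)(J-1-2q).$$
This equals $1$ if $q=2$, and is at most $(q-2)\{J-1-2(q-1)\}$ if $q\ge3$.

If two leaves have order $q$, delete all the others. At least $2q+2$ cuts must remain. Otherwise the two leaves share at least $2q-1$ of their $2q$ bounding cuts. They then have equal sides in all coordinates but one, where their sides share an endpoint. So one lies in three times the other, which is impossible. Hence $b\le J-1-2q$, and the sum is at most $(q-1)(J-1-2q)$. This proves the lemma for $J\le4d$.

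*Large trees.* Let $J>4d$, and suppose that $b_d\ge1$ marked leaves have order $d$. Delete all marked leaves. This leaves $s\le J-1-b$ cuts.

Sort the faces of the remaining cells into classes, beginning with one class for each face of the cube. When a cell is cut, the two faces on the cut found one new class. The $2d-2$ lateral faces of the shorter child found one new class each. All other faces of the children inherit their classes from the parent.

Each face lies in the founder of its class, and its sides are at least $2^{-J}$ times those of the founder. Of two slabs along faces of one class, the thinner therefore lies in $2^{J+1}$ times the thicker. So each class carries at most one marked slab.

If that slab has order $d$, the founder lies in the interior of the cube. This requires $2d-1$ cuts on the path that creates the founder: one in its normal coordinate and two in each other coordinate. Fix one such path. Its first $2d-2$ cuts create no interior founder. The next cut creates at most one, which must lie on the only cut in the coordinate used once. Every other cut of the tree creates $2d-1$ classes. Thus
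$$b_d\le1+(2d-1)(s-2d+1)\le1+(2d-1)(m-1),\qquad m=J+1-2d-b.$$

The sum to be bounded is at most $(d-2)b+b_d$. If $m>\alpha$, this is at most $(d-1)(J-2d-\alpha)\le\kappa$. If $m\le\alpha$, it is at most
$$(d-2)(J+1-2d-m)+1+(2d-1)(m-1). \tag{6}$$
This expression increases with $m$, and at $m=\alpha$ it equals $(d-1)(J+1-2d-\alpha)-\rho\le\kappa$.

Finally, if $b_d=0$, the first bound gives at most $\max\{1,(d-2)(J+1-2d)\}$. This is at most (6) with $m=2\le\alpha$. ∎

The *anchor* of a non-tiny box $B$ is the dyadic box that contains its lower corner and whose sides are those of $B$ rounded up to powers of two. Put $t^*=\lceil T(\log\ell)^2\rceil$, and note that $t^*\log M=o(n)$.

**Lemma 4** *(Number of Anchor Patterns). Uniformly for $t\le t^*$, the multiset of anchors of the non-tiny leaves of $t$ trees has at most $e^{\kappa\ell t+o(n)}$ possible values.*

*Proof.* In a coordinate not counted by the order, an anchor has $O(1)$ positions at each scale. For $q\ge1$, the number of anchors of non-tiny boxes of order $q$ is therefore at most
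$$C\sum_{0\le j\le H}2^j(j+1)^{q-1}(H-j+1)^d\le CMnL^{q-1},\qquad H=\log_2(Mn).$$
Boxes of order zero have at most $Cn$ anchors. So do the *large* boxes, those with volume at least $L^d/n$.

In each tree, examine the leaves that are neither tiny nor large, in increasing order of volume. Select $B$ unless some previously selected $A$ lies in $2\Lambda^dB$. In that case attach $B$ to $A$. The selected leaves satisfy the hypothesis of Lemma 3, since $B\subset\Lambda A$ and $|B|\ge|A|$ imply $A\subset2\Lambda^dB$.

If $B$ is attached to $A$, then $|B|/|A|\le ML^d$. Given the anchor of $A$, that of $B$ has $O(\ell^d)$ possible shapes and $O(1)$ positions for each.

Give a selected leaf the value $\{\mathrm{ord}(B)-1\}_+$, and a large leaf the value zero. Let $n_e$ be the number of leaves of value $e$ in all $t$ trees. The logarithm of the number of multisets of their anchors is at most
$$n_e\log(CMnL^e/n_e)\le e\,n_e\ell+o(n).$$
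Lemma 3 gives $\sum e\,n_e\le\kappa t$. The numbers $n_e$ and the attached leaves contribute a further factor $e^{o(n)}$. ∎

It remains to pass from anchors to functions. We use unbiased random rounding, with a random truncation level as in Rhee and Glynn (2015).

Call a point $x$ *regular* if every box $B\ni x$ satisfies two conditions:

- $N(B)\le K+1$ if $B$ is tiny;
- $N(B)\ge n|B|/\ell$ if $n|B|>\ell^2$.

Every tiny box containing $x$ lies in one of $CL^d$ boxes centered at $x$, each of volume at most $C/(Mn)$. Every box of the second kind contains one of $CL^d$ boxes with a corner at $x$, dyadic side lengths, and volume at least $4^{-d}|B|$. A new point, or a given observation, is therefore irregular with probability at most
$$CL^d\{(C/M)^K+e^{-c\ell^2}\}\le L^{-2}.$$
With high probability the irregular points have $(P+P_n)$-measure at most $1/L$. We work on this event.

Let $Q$ be the restriction of $P+P_n$ to the regular points. Then
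$$Q(B)\le C\sqrt\ell/n\ \text{ for tiny }B,\qquad Q(B)\le M^2\max\{|B|,1/(Mn)\}\ \text{ for all }B. \tag{7}$$
The second bound follows from the first by subdivision. Moreover,
$$|B|\le\ell^2P_n(B)\ \text{ and }\ Q(B)\le C\ell^2P_n(B)\quad\text{if }Q(B)>0\text{ and }N(B)\ge1. \tag{8}$$

**Lemma 5** *(Rounding a Sum of Boxes). For each multiset $\mathcal A$ of at most $Jt^*$ anchors there is a nonrandom family $\mathcal C(\mathcal A)$, of size $e^{o(n)}$ uniformly in $\mathcal A$, with the following property. Let $F=\sum_{i\le s}c_i1_{B_i}$, where $s\le Jt^*$, $\sum c_i^2P_n(B_i)\le\ell$, and $c_i=0$ whenever $N(B_i)=0$. Let $\mathcal A$ consist of the anchors of the non-tiny $B_i$. Then, on the event above, some $f\in\mathcal C(\mathcal A)$ satisfies*
$$(P+P_n)(|F-f|>M^{-1/4})\le\ell^{-1/3}.$$

*Proof.* Set $c_i=0$ if $B_i$ is tiny or $Q(B_i)=0$. By (8), $\sum c_i^2|B_i|\le\ell^3$.

Consider one term $c1_B$, with anchor $A$. Take the dyadic grid whose cell sides are $2^{-j}$ times those of $A$, and let $B^j$ be the union of its cells contained in $B$. Given $A$, the box $B^j$ has at most $2^{Cj}$ possible values, and it determines all coarser approximations. The set $B\setminus B^j$ is covered by $2d$ boxes of volume at most $2^{1-j}|B|$. Let $j_1$ be the first $j$ for which this bound is at most $1/(Mn)$, and put $j_0=\lceil4\log_2M\rceil$.

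Draw an integer $\Gamma$ with $\Pr(\Gamma>j)=p_j=2^{-(j-j_0)/2}$ for $j\ge j_0$. Independently, round $c$ without bias to a neighboring multiple $\tilde c$ of $M^{-2}(n|A|)^{-1/2}$. Replace the term by
$$\tilde c\,\Big\{1_{B^{j_0}}+\sum_{j_0\le j<\min(\Gamma,j_1)}p_j^{-1}1_{B^{j+1}\setminus B^j}\Big\}.$$
Its mean equals $c1_B$ outside $2d$ tiny boxes. By (7), the $Q$-integral of its variance is at most $CM^{-2}(c^2|B|+1/n)$.

Do this independently for all terms, and call the sum $f$. By Markov's inequality, some outcome has
$$\int(f-Ef)^2dQ\le1/M\qquad\text{and}\qquad\sum\Gamma\le Cs\log M .$$
Apart from the irregular points and a $Q$-null set, $Ef$ differs from $F$ only on $(2d+1)s$ tiny boxes. The measure to be bounded is thus at most
$$M^{-1/2}+Cs\sqrt\ell/n+1/L\le\ell^{-1/3}.$$

Given $\mathcal A$, the levels and rounded boxes have at most $e^{Ct^*\log M}$ possible values. So do the rounded coefficients, since in their own units they are integers with absolute sum at most $M^3n$. ∎

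## 6 From the Training Error to the Prediction Error

*Proof of Propositions 1 and 2.* We may assume that $t_0\le\sqrt n$.

*Step 1: The signal is fitted early.* We use the argument of Jones (1987). Let $\mu_0=\sum f_k$ be a finite sum of members of $H_J$, and put $A_0=\sum\sup|f_k|$. Optimality of $g_{t+1}$ gives $|\langle r_t,f\rangle|\le\|g_{t+1}\|\,\|f\|$ for $f\in H_J$. By (1), $\sum_u\|g_u\|^2\le\|Y\|^2$. Writing $r_t=(Y-\mu_0)+(\mu_0-\hat F_t)$, we get
$$\|r_t\|^2\le\|r_t\|\,\|Y-\mu_0\|+\|g_{t+1}\|(A_0+\sqrt t\,\|Y\|).$$
Some $t<t_0$ has $(t+1)\|g_{t+1}\|^2\le\|Y\|^2/\log t_0$, and for this $t$ the last term is $o_P(1)$. Since $\mu_0$ can be arbitrarily close to $\mu$, we have $\|r_{t_0}\|^2\le\sigma^2+o_P(1)$.

Now use (1), Lemma 2, and $\gamma t^*/T\to0$. They give
$$\|r_t\|^2\le\{1+o_P(1)\}D_t\quad\text{uniformly for }t_0\le t\le t^*. \tag{9}$$

*Step 2: A change of measure.* Lemmas 4 and 5 provide nonrandom families $\mathcal C_t$ of size at most $e^{\kappa\ell t+o(n)}$. With high probability, every $\hat F_t$ with $t\le t^*$ is approximated as in Lemma 5 by some $f\in\mathcal C_t$. Let $I$ be the set of observations at which $|\hat F_t-f|>M^{-1/4}$. Then $|I|\le n\ell^{-1/3}$.

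Fix $\delta>0$. Note that $M^{-1/4}=o(\sqrt{D_{t^*}})$, and that the largest $n\ell^{-1/3}$ of the $\epsilon_i^2$ sum to $o_P(n)$. By (9), with high probability, for every $t\in[t_0,t^*]$,
$$\sum_{i\notin I}\{Y_i-f(X_i)\}^2\le(1+\delta)nD_t,\qquad\sum_{i\notin I}\{Y_i-\mu(X_i)\}^2\ge(1-\delta)n\sigma^2. \tag{10}$$

Now regard $(t,f,I)$ as fixed. Consider the alternative model in which $Y_i$ given $X_i$ is $N\{f(X_i),D_t\}$ for $i\notin I$, with everything else unchanged. On (10), the likelihood ratio of the true model to this one is at most
$$(D_t/\sigma^2)^{(n-|I|)/2}e^{\delta n}\le e^{-\kappa\ell t+\delta n+o(n)}. \tag{11}$$
The factor $e^{-\kappa\ell t}$ cancels the number of pairs $(f,I)$, up to $e^{o(n)}$.

Fix $(u,\omega)\in\Re\times\Re^d$ and $\eta>0$, and put
$$\chi(f)=\int e^{\mathrm iu(f-\mu)+\mathrm i\omega\cdot x}\,dP,\qquad\Psi=\frac1n\sum_ie^{\mathrm iu\{Y_i-\mu(X_i)\}+\mathrm i\omega\cdot X_i}.$$
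In the alternative model, Hoeffding's inequality bounds the probability of
$$|\Psi-e^{-u^2D_t/2}\chi(f)|>\eta$$
by $4e^{-c\eta^2n}$. Choose $\delta<c\eta^2$. By (11) and a union bound, with high probability in the true model this deviation occurs for no $(t,f,I)$ satisfying (10).

In the true model, however, $\Psi\to e^{-u^2\sigma^2/2}Ee^{\mathrm i\omega\cdot X}$. Also $\chi(\hat F_t)-\chi(f)\to0$ for the approximating $f$. Since $\eta$ is arbitrary,
$$\sup_{t_0\le t\le t^*}\big|\chi(\hat F_t)-e^{-u^2(\sigma^2-D_t)/2}Ee^{\mathrm i\omega\cdot X}\big|\to0 \tag{12}$$
in probability.

*Step 3: The training error and the angular span.* If $\|r_t\|^2\le(1-4\delta)D_t$, the first bound in (10) holds with $1-3\delta$ in place of $1+\delta$. The term $\delta n$ in (11) then becomes $-\delta n$. By a union bound, with high probability this happens for no $t\in[t_0,t^*]$.

With (9), it follows that $\|r_t\|^2/D_t\to1$ uniformly on this range. After $t^*$, both $\|r_t\|^2$ and $D_t$ are $o_P(1)$. This proves the assertion on the training error.

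At $t=\lceil T\rceil$, (1) now gives
$$e^{-1}\le\{1+o_P(1)\}e^{-(t-t_0)\mathrm{asp}}.$$
Together with Lemma 2, this proves Proposition 1.

*Step 4: Later steps are negligible.* Let $t^*<t\le\infty$, and write $R=\hat F_t-\hat F_{t^*}=\sum c_B1_B$ as a sum over the nonempty leaves used. By (2), (9) and $\mathrm{asp}\ge1/n$,
$$U=\sum|c_B|P_n(B)^{1/2}\le C\sqrt n\,e^{-(\log\ell)^2/2}.$$

We apply Maurey's sampling argument [Pisier (1981)]. Draw $s=\lceil n/\ell^2\rceil$ of these leaves independently, with probabilities $|c_B|P_n(B)^{1/2}/U$. Average the corresponding functions $U\,\mathrm{sgn}(c_B)1_B/P_n(B)^{1/2}$. The average $\tilde R$ has mean $R$. By (8), some outcome satisfies
$$\int(\tilde R-R)^2dQ\le C\ell^2U^2/s\le C\ell^4e^{-(\log\ell)^2}\to0 .$$

Since $U^2/s\le1$, Lemma 5 applies to $\tilde R$. Its anchors form one of at most $e^{Cs\ell}=e^{o(n)}$ multisets. So $R$ is approximated, in both $P$- and $P_n$-measure and uniformly in $t$, by a member $f$ of one nonrandom family of size $e^{o(n)}$.

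For each $\eta>0$, Hoeffding's inequality gives $P(|f|>\eta)-P_n(|f|>\eta)\to0$ uniformly over this family. But $\|R\|\le2\|r_{t^*}\|\to0$. Hence
$$\sup_{t^*<t\le\infty}P(|\hat F_t-\hat F_{t^*}|>2\eta)\to0$$
in probability.

Thus (12) extends to $t_0\le t\le\infty$. The limiting laws form a compact family. The continuity theorem for characteristic functions, applied along subsequences, gives Proposition 2. ∎

*Proof of Proposition 3.* We have $L_t=\sigma^2+\int(\hat F_t-\mu)^2dP$. The lower bound follows from Proposition 2 with $\varphi(x,e)=\min(e^2,a)$ and $a$ large.

For the clipped error, let $[\cdot]_A$ denote clipping and take
$$\varphi(x,e)=\{[\mu_0(x)+e]_A-\mu_0(x)\}^2,$$
with $\mu_0$ continuous. Replacing $\mu_0$ by $\mu$ changes the square root of either expectation in Proposition 2 by at most $2\|\mu-\mu_0\|_{L_2(P)}$, which can be made arbitrarily small. Finally, $[\mu(X)+s\xi]_A-\mu(X)\to s\xi$ in $L_2$ as $A\to\infty$, uniformly for $0\le s\le\sigma$. ∎

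## 7 Brief Conclusions

In the Gaussian model of Section 2, random predictors do not protect least squares boosting from overfitting. For every fixed $J\ge5$ and $d\ge2$, boosting forever reproduces the limiting law of the nearest neighbor rule. The tree size and the dimension only set the time scale, $n/(2\kappa\log\log n)$, on which this happens. Stopping at any diverging time of smaller order removes the overfit of the clipped prediction.

Our proof does not cover trees with at most four leaves, trees grown one split at a time, shrinkage, or non-Gaussian noise. It also does not address Jiang's conjecture for AdaBoost.
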